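# A SHARP CONDITION FOR THE EXISTENCE OF OPTIMAL DOSES IN A TWO-EQUATION MODEL OF RADIOTHERAPY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of $n$ irradiation times and $n$ space-dependent doses in a Fisher–Kolmogorov model with proliferating and damaged tumor cells. The pay-off is the first time at which the tumor mass exceeds a critical value. Let $\alpha_t,\beta_t$ and $\alpha_h,\beta_h$ be the linear-quadratic coefficients of the tumor and of the normal tissue. When they are constant, we prove that optimal controls exist for all choices of the remaining data if and only if $2\beta_t/\alpha_t-2\beta_h/\alpha_h\le\alpha_t$. The sufficiency part also covers variable coefficients, localized irradiation and closed constraints on the times, which may coincide. Necessity rests on an example with two doses, fast diffusion and fast removal of damaged cells. We also show that the existence theorem of Fernández-Cara, Límaco and Prouvée, whose pay-off is the first time at which the critical value is *reached*, is false as stated. We recover it under the above inequality and two smallness conditions on the tumor.

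*Mathematics Subject Classification.* Primary: 49J20, 49N25, 35K57; Secondary: 92C50.

*Key words and phrases.* Fisher–Kolmogorov model, impulsive control, exit time, non-existence, radiotherapy.

## 1. Introduction.

Low-grade gliomas respond to radiation with a delay, because lethally damaged cells stay in the tissue for a long time. To describe this effect, the models in [15, 8] distinguish a density $u$ of proliferating cells from a density $v$ of damaged cells. Between irradiations,

$$
\begin{cases}
u_t=D\Delta u+\rho(1-u-v)u & \text{in }\Omega\times(0,+\infty),\\
v_t=D\Delta v-\dfrac{\rho}{k}(1-u-v)v & \text{in }\Omega\times(0,+\infty),\\
\partial u/\partial\eta=\partial v/\partial\eta=0 & \text{on }\partial\Omega\times(0,+\infty),\\
u(\cdot,0)=c_0,\quad v(\cdot,0)=0 & \text{in }\Omega .
\end{cases}\tag{1}
$$

The positive constants $D$, $\rho$ and $k$ measure motility, proliferation and the lifetime of damaged cells.

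A dose $d$ spares a fraction $S(d)$ of the proliferating cells and causes a damage $h(d)$ to normal tissue, where

$$
S(d):=e^{-\alpha_td-\beta_td^2},\qquad h(d):=\alpha_hd+\beta_hd^2 .
$$

Giving the dose $d_j=d_j(x)$ at time $t_j$ therefore produces the jump

$$
u(t_j^+)=e_j\,u(t_j^-),\qquad v(t_j^+)=v(t_j^-)+(1-e_j)\,u(t_j^-),\qquad e_j:=S(d_j).\tag{2}
$$

The doses are restricted by

$$
0\le d_j\le d_*,\qquad \sum_{j=1}^n h(d_j)\le E_*\qquad\text{a.e. in }\Omega .\tag{3}
$$

The purpose of the treatment is to keep the tumor mass under a critical value $M_*$ for as long as possible. We address the following question:

> *For which tumors and normal tissues is there always a best choice of the times $t_j$ and the doses $d_j$?*

The closest previous work is that of Fernández-Cara, Límaco and Prouvée [6], which followed the study of a scalar model in [7]. The main theorem of [6] asserts that, whenever $0<M_*<|\Omega|$, some control maximizes the first time $T^-$ at which the mass reaches $M_*$. It concerns constant coefficients and constant bounds $d_*,E_*$. Doses supported in a subdomain are proposed there as an open direction.

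That assertion is false, even for one dose (Theorem 6.1). It can be advantageous to wait until the mass is almost critical, and $T^-$ drops abruptly in the limit. We thus work with the first time $T^+$ at which the mass exceeds $M_*$. For this pay-off, the answer to the question is the inequality

$$
\frac{2\beta_t}{\alpha_t}-\frac{2\beta_h}{\alpha_h}\le\alpha_t .\tag{4}
$$

More precisely, we prove the following.

- Under (4), $T^+$ attains its maximum (Theorem 4.1). The coefficients and the bounds may depend on $x$, so localized irradiation is included. The times may be confined to any non-empty closed set of schedules in a bounded interval.
- If constant coefficients violate (4), there are data with $n=2$, small $k$ and large $D$ for which neither $T^+$ nor $T^-$ has a maximizer (Theorem 5.1).
- Under (4), the optimal values of $T^-$ and $T^+$ agree for all but countably many $M_*$. Under two further smallness conditions, the statement of [6] holds as written (Proposition 6.2).

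Condition (4) holds whenever $\alpha_t/\beta_t\ge\alpha_h/\beta_h$, and in particular for the glioma ratios $10$ and $2$ used in [6]. The comparison of these two ratios is known to decide between equal and extreme fractions in finite-dimensional problems [12, 2, 5]. We use that dichotomy in Lemma 4.2, but the threshold for existence turns out to be different.

The idea of taking weak limits of the survival fractions comes from [6]. Two difficulties are not treated there. The damage is not a function of $\prod_je_j$ unless the two ratios agree, and weak limits do not commute with products when several times merge.

Other ingredients also have precedents. The distinction between exit times from open and closed sets is classical [1], as is non-existence caused by oscillating controls [13]. The benefit of postponing doses in this model was studied in [15, 16]. Our large diffusion analysis is in the spirit of [4, 10], and second-order effects of oscillating data in semilinear parabolic control are analyzed in [11]. Existence results for glioma therapies with distributed controls and a fixed horizon can be found in [3, 9].

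We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2=L^2(\Omega)$, and $\operatorname{logit}a:=\log\frac a{1-a}$. The letters $C$ and $c$ stand for positive constants that may change from line to line.

Section 2 contains the formulation of the problem, and Section 3 the required properties of the state. The sufficiency and the necessity of (4) are proved in Sections 4 and 5. Section 6 deals with $T^-$, and Section 7 collects some remarks.

## 2. The optimal control problem.

Throughout the paper, we make these assumptions:

- $\Omega\subset\mathbb R^N$ ($N\ge1$) is a bounded connected open set with Lipschitz boundary.
- $c_0$ is measurable, $0\le c_0\le1$, $c_0\not\equiv0$, and $0<M_*<|\Omega|$.
- $\alpha_t,\beta_t,\alpha_h,\beta_h\in L^\infty(\Omega)$ are bounded below by a positive constant, and $d_*,E_*\in L^\infty(\Omega)$ are non-negative.
- $\mathcal T$ is a non-empty closed subset of $\{0\le t_1\le\dots\le t_n\le\bar T\}$, with $\bar T<+\infty$.

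The set of admissible controls is

$$
\mathcal U_{ad}:=\{w=(t_1,\dots,t_n;d_1,\dots,d_n)\in\mathcal T\times L^\infty(\Omega)^n:\ (3)\text{ holds}\}.
$$

Irradiation restricted to a measurable set $\omega\subset\Omega$ corresponds to taking $d_*=0$ outside $\omega$. We speak of the *basic setting* when the four coefficients, $d_*$ and $E_*$ are positive constants and $\mathcal T$ contains all ordered schedules in $[0,\bar T]$. This is the setting of [6].

The state is given by (1)–(2). If several times coincide, the jumps are applied in the order of their indices. We set

$$
m:=u+v,\qquad U(t):=\int_\Omega u\,dx,\qquad V(t):=\int_\Omega v\,dx,\qquad M:=U+V .
$$

Note that $m$ has no jumps. The two pay-off functions are

$$
T^-(w):=\inf\{t\ge0:M(t)\ge M_*\},\qquad T^+(w):=\inf\{t\ge0:M(t)>M_*\}.
$$

The first is the one used in [6]. Our problem is

$$
\text{Maximize } T^+(w)\quad\text{subject to } w\in\mathcal U_{ad}.\tag{5}
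$$

## 3. Well-posedness and stability of the state equations.

Let $P_t=e^{tD\Delta}$ be the Neumann heat semigroup. It is a strongly continuous contraction semigroup on $L^2$. For $t>0$, $P_t$ is compact and has a bounded symmetric kernel $p_t\ge0$ with $\int_\Omega p_t(x,y)\,dy=1$; see [14]. We let $p_0(x,\cdot)$ be the Dirac mass at $x$.

For $g\in L^\infty(\Omega)$, put $\omega_\delta[g](x):=\int_\Omega p_\delta(x,y)|g(y)-g(x)|\,dy$. Jensen's inequality and symmetry give

$$
\|\omega_\delta[g]\|^2\le2\langle g,g-P_\delta g\rangle\to0\quad\text{as }\delta\to0.\tag{6}
$$

In Lemmas 3.1 and 3.3, the multipliers $e_j$ in (2) are arbitrary measurable functions with values in $[0,1]$. The first two lemmas are variants of [6, Lemmas 3.1–3.3], with short proofs that need no further boundary regularity.

**Lemma 3.1.** *Problem (1)–(2) has a unique bounded weak solution. It is continuous with values in $L^2$ between the jumps, and $u,v\ge0$, $m\le1$. The functions $M$ are Lipschitz, uniformly with respect to the times and multipliers. Moreover, $m\le z$ if $z'=\rho z(1-z)$ and $c_0\le z(0)\le1$.*

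*Proof.* In the reaction terms, replace $u$, $v$ and $1-m$ by their projections onto $[0,1]$. The resulting system is globally Lipschitz and has a unique solution. Each of $u$, $v$ and $1-m$ solves a linear heat equation with a bounded potential, and the jumps preserve their signs. Hence they are non-negative and the truncation is inactive. Uniqueness follows from Gronwall's lemma. The last two assertions follow from

$$
m_t-D\Delta m=\rho(1-m)(u-v/k)\le\rho\,m(1-m).\qquad\square
$$

**Lemma 3.2.** *For every $w\in\mathcal U_{ad}$, one has $T^-(w)\le T^+(w)<+\infty$.*

*Proof.* Between doses, $U'=\rho\int(1-m)u\ge0$ and $V'=-\frac\rho k\int(1-m)v\le0$. Since $S(d_j)$ is bounded away from zero, $U(t_n^+)>0$. For $t>t_n$ we also have

$$
\tfrac12(\|u\|^2)'+D\|\nabla u\|^2\le U',\qquad \tfrac12(\|v\|^2)'+D\|\nabla v\|^2\le0 .
$$

Thus $\|\nabla m\|^2+\int m(1-m)$ is integrable on $(t_n,+\infty)$, and tends to zero along some sequence $s_i\to+\infty$. By the Poincaré–Wirtinger inequality, $M(s_i)(|\Omega|-M(s_i))\to0$. As $M(s_i)\ge U(t_n^+)>0$, we get $M(s_i)\to|\Omega|>M_*$. $\square$

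Now consider sequences of ordered times $t^i_j\to t_j$ and of multipliers $e^i_j$. A *cluster* is a maximal set of indices $I=\{r,\dots,q\}$ with $t_r=\dots=t_q$. We attach to it the operators

$$
\Pi^i_I:=e^i_q\,P_{t^i_q-t^i_{q-1}}\,e^i_{q-1}\cdots P_{t^i_{r+1}-t^i_r}\,e^i_r .
$$

Writing out the kernels, we find

$$
(\Pi^i_Ig)(x)=\int g(x_r)\prod_{j\in I}e^i_j(x_j)\,d\pi^i_x(x_r,\dots,x_q),\tag{7}
$$

where $\pi^i_x$ is a probability measure whose $x_j$-marginal is $p_{t^i_q-t^i_j}(x,\cdot)$.

**Lemma 3.3.** *Let $e_1,\dots,e_n$ be multipliers such that $\Pi^i_I1\to\prod_{j\in I}e_j$ weakly-$*$ in $L^\infty(\Omega)$ for every cluster $I$. Then the masses $M^i$ converge, locally uniformly in $[0,+\infty)$, to the mass $M$ associated with the $t_j$ and the $e_j$.*

*Proof.* We argue by induction on the clusters. Assume that the state $(u^i,v^i)$ just before the $r$-th jump converges in $L^2$ to $(u,v)$ just before the $r$-th jump. This is true for $r=1$, by continuity of the untreated solution.

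Let $g$ be the value of $u$ before the $r$-th jump. By (6) and (7),

$$
|\Pi^i_Ig-g\,\Pi^i_I1|\le\omega_{t^i_q-t^i_r}[g]\to0\quad\text{in }L^2 .
$$

The reaction terms are bounded and $t^i_q-t^i_r\to0$. Duhamel's formula therefore shows that, just after the $q$-th jump, $u^i\to g\prod_{j\in I}e_j$ weakly and $m^i\to m(t_q)$ strongly in $L^2$. Hence the states just after the $q$-th jump converge weakly to the corresponding value of $(u,v)$.

Let $Y^i(s)$ and $Y(s)$ be the solutions issued from these states at $s=0$, with no further doses. The functions $a_i(s):=\|P_s(Y^i(0)-Y(0))\|$ are uniformly bounded and non-increasing. They tend to zero for each $s>0$, because $P_s$ is compact. From

$$
\|Y^i(s)-Y(s)\|\le a_i(s)+C\int_0^s\|Y^i-Y\|
$$

and Gronwall's lemma, $Y^i\to Y$ locally uniformly for $s>0$. This gives the induction hypothesis for the next cluster.

It also gives $M^i(t)\to M(t)$ for all $t\notin\{t_1,\dots,t_n\}$. The uniform Lipschitz bound completes the proof. $\square$

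## 4. Existence of optimal controls.

Our main existence result is the following.

**Theorem 4.1.** *Under the assumptions of Section 2, suppose that (4) holds a.e. in $\Omega$. Then $\{M_w:w\in\mathcal U_{ad}\}$ is compact for locally uniform convergence in $[0,+\infty)$, and (5) has at least one solution.*

It is convenient to parametrize a dose by its damage $b=h(d)$. For fixed $x$, set $f:=S\circ h^{-1}$ and $b_*:=h(d_*)$. For $l\ge1$ and $B\ge0$, define

$$
\Phi_l(x,B):=\min\Big\{\prod_{j=1}^lf(b_j):\ 0\le b_j\le b_*,\ \sum_{j=1}^lb_j\le B\Big\}.
$$

**Lemma 4.2.** *If (4) fails at $x$, then $f$ is strictly concave near $0$. If (4) holds at $x$, then $f$ is convex, and $\Phi_l(x,\cdot)$ is convex and Lipschitz with constant $\alpha_t/\alpha_h$. Moreover, $\Phi_l$ and a suitable minimizer are measurable in $(x,B)$.*

*Proof.* Write $f=e^{-G}$. At $b=h(d)$, we have $G'(b)=(\alpha_t+2\beta_td)/(\alpha_h+2\beta_hd)$ and

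$$
\frac{\partial}{\partial d}\log\big(-f'(h(d))\big)=\frac{2(\beta_t\alpha_h-\alpha_t\beta_h)}{(\alpha_t+2\beta_td)(\alpha_h+2\beta_hd)}-(\alpha_t+2\beta_td).
$$

If $\beta_t\alpha_h\le\alpha_t\beta_h$, this expression is negative and (4) holds. Otherwise it is decreasing in $d$, and it is non-positive at $d=0$ exactly when (4) holds. This proves the claims on $f$.

Assume (4) and $b_*>0$; if $b_*=0$, then $\Phi_l\equiv1$. The function $\Phi_l(x,\cdot)$ is non-increasing, and constant for $B\ge lb_*$. For $B\le lb_*$, we must maximize $\sum G(b_j)$ subject to $\sum b_j=B$. There are two cases.

1. If $\beta_t\alpha_h\le\alpha_t\beta_h$, then $G$ is concave and $b_j=B/l$ is optimal. Hence $\Phi_l=e^{-lG(B/l)}$, which is convex.

2. Otherwise $G$ is convex, and the maximum is attained at a vertex. All the $b_j$ but at most one then belong to $\{0,b_*\}$, so that
$$
\Phi_l(x,B)=f(b_*)^\nu f(B-\nu b_*)\quad\text{for }\nu b_*\le B\le(\nu+1)b_*,\quad 0\le\nu<l .
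$$
Each piece is convex. At a junction, the slope changes from $-G'(b_*)\Phi_l$ to $-G'(0)\Phi_l$, which is larger. Hence $\Phi_l$ is again convex.

In both cases, the slope is largest in absolute value at $B=0$, where it equals $-\alpha_t/\alpha_h$. Measurability is clear from the formulas. $\square$

*Proof of Theorem 4.1.* Let $w^i\in\mathcal U_{ad}$ and $b^i_j:=h(d^i_j)$. Along a subsequence, we may assume that:

- $(t^i_1,\dots,t^i_n)\to(t_1,\dots,t_n)\in\mathcal T$;
- $b^i_j\to b_j$ weakly-$*$ for every $j$;
- $\Pi^i_I1\to e_I$ weakly-$*$ for every cluster $I$.

Clearly $0\le b_j\le b_*$, $\sum_jb_j\le E_*$ and $e_I\le1$. Fix a cluster $I=\{r,\dots,q\}$ with $l$ elements and put $B_I:=\sum_{j\in I}b_j$. We claim that

$$
e_I(x)\ge\Phi_l(x,B_I(x))\quad\text{a.e.}\tag{8}
$$

Let $\mathbf a:=(\alpha_t,\beta_t,\alpha_h,\beta_h,d_*)$. Given $x$ and $(x_j)_{j\in I}$, the doses $\min\{d^i_j(x_j),d_*(x)\}$ respect the bound $d_*$ at $x$. They differ from the $d^i_j(x_j)$ by at most $|\mathbf a(x_j)-\mathbf a(x)|$. On the relevant bounded set, $S$ and $h$ are Lipschitz in the dose and in the coefficients, and $\Phi_l(x,\cdot)$ is uniformly Lipschitz. Consequently,

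$$
\prod_{j\in I}e^i_j(x_j)\ge\Phi_l\Big(x,\sum_{j\in I}b^i_j(x_j)\Big)-C\sum_{j\in I}|\mathbf a(x_j)-\mathbf a(x)| .
$$

We integrate with respect to $\pi^i_x$ and use (7) and Jensen's inequality. With $B^i:=\sum_{j\in I}P_{t^i_q-t^i_j}b^i_j$, this gives

$$
\Pi^i_I1\ge\Phi_l(\cdot,B^i)-C\sum_{j\in I}\omega_{t^i_q-t^i_j}[\mathbf a].
$$

The last sum tends to zero in $L^2$ by (6). Since $P_t$ is self-adjoint and strongly continuous, $B^i\to B_I$ weakly in $L^2$. Finally,

$$
\Phi_l(\cdot,B^i)\ge\Phi_l(\cdot,B_I)+\zeta\,(B^i-B_I),
$$

where $\zeta\in L^\infty(\Omega)$ is the right derivative of $\Phi_l(x,\cdot)$ at $B_I(x)$. Passing to the weak limit, we obtain (8).

Let $(b_j^\circ(x))_{j\in I}$ be the measurable minimizer for $\Phi_l(x,B_I(x))$. The continuous non-increasing map $\theta\mapsto\prod_{j\in I}f(\theta b^\circ_j(x))$ equals $1$ at $\theta=0$ and is at most $e_I(x)$ at $\theta=1$. The least $\theta(x)\in[0,1]$ at which it equals $e_I(x)$ is measurable in $x$. The doses $d_j:=h^{-1}(\theta b^\circ_j)$, $j\in I$, satisfy

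$$
0\le d_j\le d_*,\qquad \sum_{j\in I}h(d_j)\le B_I,\qquad \prod_{j\in I}S(d_j)=e_I .
$$

Doing this for every cluster, we get a control $w\in\mathcal U_{ad}$. By Lemma 3.3, $M_{w^i}\to M_w$ locally uniformly. This proves compactness.

Suppose now that $(w^i)$ is maximizing, and let $0\le t<\sup T^+$. For large $i$ we have $M_{w^i}(t)\le M_*$, so $M_w(t)\le M_*$. Hence $T^+(w)=\sup T^+$, and this value is finite by Lemma 3.2. $\square$

## 5. Necessity of condition (4).

The next result shows that, for constant coefficients, (4) cannot be replaced by any weaker condition.

**Theorem 5.1.** *Let $\Omega$ and $\rho$ be given, and let the constants $\alpha_t,\beta_t,\alpha_h,\beta_h$ violate (4). In the basic setting, take*

$$
n=2,\qquad c_0\equiv\tfrac12,\qquad M_*=\tfrac34|\Omega|,\qquad \bar T=2/\rho,\qquad E_*=h(d_*),
$$

*with $d_*>0$ small enough. Then there exist $k_0>0$ and a function $D_0$ such that, if $k\le k_0$ and $D\ge D_0(k)$, neither $T^+$ nor $T^-$ attains its supremum in $\mathcal U_{ad}$.*

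The idea is that a best treatment must give each dose at full strength on about one half of $\Omega$. We will see that it can then always be improved by mixing the two halves more finely.

We rescale time so that $\rho=1$, and divide the Lebesgue measure by $|\Omega|$. Thus $U,V,M$ are mean values and $M_*=3/4$. We write $\bar g$ for the mean of $g$ and $\tilde g:=g-\bar g$. Let $A=-D\Delta$ act on functions of zero mean. Its first eigenvalue $\Lambda>0$ is proportional to $D$. We assume $k\le1$ and put $K:=1+1/k$.

By Lemma 3.1,

$$
1-M(t)\ge(1+e^3)^{-1}\quad\text{for }0\le t\le3.\tag{9}
$$

By Lemma 4.2, we can fix $d_*$ so small that $f$ is strictly concave on $[0,E_*]$ and $\varepsilon:=1-S(d_*)<1/3$. Then $1-f(b)<\varepsilon b/E_*$ for $0<b<E_*$. The killed fractions $\kappa_j:=1-S(d_j)$ of an admissible control therefore satisfy

$$
\kappa_j\ge0,\qquad\kappa_1+\kappa_2\le\varepsilon .\tag{10}
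$$

Furthermore, *the admissible constant pairs $(\kappa_1,\kappa_2)$ form a compact set that does not contain $(\varepsilon/2,\varepsilon/2)$.*

A *homogeneous protocol* consists of two times and two constants $\kappa_j$ satisfying (10), with multipliers $1-\kappa_j$. It need not be admissible. Its state $X=(U,V)$ is constant in space and, between doses, solves

$$
X'=F(X):=(1-M)\,(U,-V/k).
$$

We denote the flow of $F$ by $\Psi_t$. Explicitly,

$$
\Psi_t(U_0,V_0)=(U_0e^\tau,V_0e^{-\tau/k}),\qquad t=\int_0^\tau\frac{ds}{1-\mathcal M(s)},\qquad \mathcal M(s):=U_0e^s+V_0e^{-s/k}.\tag{11}
$$

In particular, between doses the mass is a strictly convex function of $\tau$.

**Lemma 5.2.** *Suppose that a homogeneous protocol with $0<t_1<t_2\le2$ satisfies $M(t_1)\le3/4$, $M(t_2)\le3/4$ and $M(T)<3/4$ for some $T>t_2$. Then $T^-(w)>T$ for some $w\in\mathcal U_{ad}$.*

*Proof.* Decrease $t_2$ slightly. By strict convexity, we now have $M(t_2)<3/4$, and $M(T)<3/4$ persists by continuity. Next decrease $t_1$ slightly, so that all three inequalities become strict. By convexity, $M<3/4$ on $[0,T]$.

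Using thin periodic layers, choose disjoint sets $O^i_1,O^i_2\subset\Omega$ with $\mathbf 1_{O^i_j}\to\kappa_j/\varepsilon$ weakly-$*$. The doses $d^i_j=d_*\mathbf 1_{O^i_j}$ are admissible, and $S(d^i_j)\to1-\kappa_j$ weakly-$*$. By Lemma 3.3, $M^i<3/4$ on $[0,T]$ for large $i$. $\square$

Let us introduce

$$
\Gamma(a,\kappa):=\operatorname{logit}a-\operatorname{logit}((1-\kappa)a)=\log\frac{1+\kappa a/(1-a)}{1-\kappa},\qquad
\gamma(\kappa):=\Gamma(\tfrac34,\kappa)=\log\frac{1+3\kappa}{1-\kappa}.
$$

The function $\Gamma$ increases with $\kappa$ and, if $\kappa>0$, increases strictly with $a$. The function $\gamma$ is strictly concave on $[0,1/3]$ and $\gamma(0)=0$. With $\gamma_0:=\gamma(\varepsilon/2)<\log1.8$, we therefore have

$$
\gamma(\varepsilon)<2\gamma_0,\qquad \log3+\gamma_0<2,\qquad \log3+2\gamma_0<3 .
$$

**Lemma 5.3.** *Consider a sequence of parameters with $k\to0$ and $kD\to+\infty$. Assume that, for each of them, some control maximizes $T^+$ or $T^-$, with value $T$. Then*

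$$
t_1\to\log3,\qquad t_2-t_1\to\gamma_0,\qquad T-t_2\to\gamma_0,\qquad\bar\kappa_1,\bar\kappa_2\to\varepsilon/2 .
$$

*Proof.* We first bound $T$ from below. Fix a small $\delta>0$ and consider the homogeneous protocol with $\kappa_j=\varepsilon/2$, given at times $s_1=\log3-\delta$ and $s_2=s_1+\gamma_0$. Put $s_3=s_2+\gamma_0$.

Multiplication by $1-\varepsilon/2$, followed by the logistic flow over a time $\gamma_0$, is an increasing map that fixes $3/4$. Since $U'\le U(1-U)$, the values $U(s_j^-)$, $j=1,2,3$, lie below a constant less than $3/4$ and independent of $k$. By (9), $V(s_j^-)\to0$. Lemma 5.2 thus applies for small $k$. Letting $\delta\to0$, we get

$$
\liminf T\ge\log3+2\gamma_0 .\tag{12}
$$

Now consider the maximizers. On $[0,T]$ we have $2/9\le U\le M\le3/4$. The source term in the equation for $m$ is bounded by $1/k$, and $\tilde m(0)=0$. Hence $\|\tilde m(t)\|\le\chi:=1/(k\Lambda)\to0$. Between doses,

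$$
U'=(1-M)U-\langle\tilde m,\tilde u\rangle,\qquad kV'=-(1-M)V+\langle\tilde m,\tilde v\rangle .\tag{13}
$$

It follows that, in $[0,T]$,

$$
kV'\le-\frac V4+\chi,\qquad(\operatorname{logit}U)'=1-\frac V{1-U}+O(\chi).
$$

Let $(s,s')\subset(0,T)$ contain no dose. The first relation gives $\int_s^{s'}V\le4k+4\chi(s'-s)$. Since $\operatorname{logit}U$ is bounded, the second shows that $s'-s$ is bounded and that

$$
\operatorname{logit}U(s'^-)-\operatorname{logit}U(s^+)=s'-s+o(1).\tag{14}
$$

Set $\hat\kappa_j:=\langle\kappa_j,u(t_j^-)\rangle/U(t_j^-)\in[0,\varepsilon]$. Summing (14), we obtain

$$
T=\operatorname{logit}U(T^-)+\sum_{t_j<T}\Gamma(U(t_j^-),\hat\kappa_j)+o(1),\tag{15}
$$

where $U(T^-)$ is the left limit at $T$. If at most one dose precedes $T$, then $T\le\log3+\gamma(\varepsilon)+o(1)$, contrary to (12). So $t_2<T$ eventually.

Suppose that $t_2-t_1\to0$ along a subsequence. The state is constant in space before $t_1$, and the reaction term for $u$ is non-negative. Therefore

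$$
U(t_2^+)\ge U(t_1^-)\,\langle1-\kappa_2,P_{t_2-t_1}(1-\kappa_1)\rangle\ge(1-\bar\kappa_1-\bar\kappa_2)U(t_1^-)\ge(1-\varepsilon)U(t_1^-).
$$

By (14), the sum in (15) is then at most $\gamma(\varepsilon)+o(1)$. This again contradicts (12).

Hence $t_2-t_1$ is bounded away from zero, and $\|\tilde u(t_2^-)\|\le e^{-\Lambda(t_2-t_1)}+1/\Lambda\to0$. Thus $\hat\kappa_1=\bar\kappa_1$ and $\hat\kappa_2=\bar\kappa_2+o(1)$, and (15) yields

$$
T\le\log3+\gamma(\bar\kappa_1)+\gamma(\bar\kappa_2)+o(1)\le\log3+2\gamma_0+o(1).
$$

By (12), all these inequalities are asymptotically equalities. Strict concavity forces $\bar\kappa_j\to\varepsilon/2$. Then $U(t_j^-)\to3/4$ and $U(T^-)\to3/4$. The limits of the times follow from (14). $\square$

We next measure the effect of the spatial variation of the doses. Given $w\in\mathcal U_{ad}$ and $t_3>t_2$, let $X=(U,V)$ be the mean state. Let $X^0$ be the state of the homogeneous protocol with the same times and the constants $\bar\kappa_j$. Set

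$$
\xi:=\begin{pmatrix}1\\1/k\end{pmatrix},\qquad J:=\begin{pmatrix}1-\bar\kappa_2&0\\ \bar\kappa_2&1\end{pmatrix},\qquad L_j:=\nabla\Psi_{t_{j+1}-t_j}(X^0(t_j^+)),
$$

where $\nabla\Psi_t$ is the Jacobian matrix.

**Lemma 5.4.** *For each $k\in(0,1]$, there exists $D_1(k)$ with the following property. Let $D\ge D_1(k)$, $w\in\mathcal U_{ad}$, $t_3\le3$ and $t_{j+1}-t_j\ge\gamma_0/2$ for $j=1,2$. Then there are numbers $\sigma_1,\sigma_2\ge0$, with $\sigma_j>0$ if $\kappa_j$ is not constant, such that*

$$
\begin{aligned}
|X(t_2^-)-X^0(t_2^-)+\sigma_1L_1\xi|&\le k\sigma_1,\\
|X(t_3)-X^0(t_3)+\sigma_1L_2JL_1\xi+\sigma_2L_2\xi|&\le k(\sigma_1+\sigma_2).
\end{aligned}\tag{16}
$$

*Proof.* In this proof, the constants may depend on $k$, but not on $D$, $w$ or $t_3$, and $\Lambda$ is large.

*Step 1: Decomposition.* Since $u-v/k=Ku-m/k$ and $0\le u,m\le1$, we have

$$
\tilde m_t+A\tilde m=K(1-M)\tilde u+F_1,\qquad\tilde u_t+A\tilde u=(1-M)\tilde u+F_2,\qquad\|F_1\|+\|F_2\|\le C\|\tilde m\| .
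$$

On $(t_j,t_{j+1})$, put $s:=t-t_j$ and

$$
\varphi(t):=\exp\int_{t_j}^t(1-M),\qquad g_j:=-U(t_j^-)\tilde\kappa_j,\qquad H_j:=\|A^{-1}g_j\|\le1/\Lambda .
$$

By (9), $cs\le\varphi-1\le Cs$. The pair

$$
m^\flat:=K(\varphi-1)e^{-sA}g_j,\qquad u^\flat:=\varphi\,e^{-sA}g_j
$$

solves the above system with $F_1=F_2=0$. The spectral theorem gives $\|m^\flat\|\le CH_je^{-\Lambda s/2}$.

Let $m^\sharp:=\tilde m-m^\flat$ and $u^\sharp:=\tilde u-u^\flat$, and set

$$
R:=\|m^\sharp\|^2+\|u^\sharp\|^2,\qquad\mathcal G:=\|A^{1/2}m^\sharp\|^2+\|A^{1/2}u^\sharp\|^2\ge\Lambda R .
$$

The energy inequality reads $R'+2\mathcal G\le CR+C\|m^\flat\|R^{1/2}$. For large $\Lambda$, it implies

$$
R'+\mathcal G+\tfrac\Lambda2R\le C\Lambda^{-1}H_j^2e^{-\Lambda s}.
$$

Consequently,

$$
e^{\Lambda s/2}R(t)+\int_{t_j}^{t_{j+1}}\mathcal G\le2R(t_j^+)+C\Lambda^{-2}H_j^2 .\tag{17}
$$

*Step 2: The state before the second dose.* We have $R(t_1^+)=0$. Put $\delta=\gamma_0/8$ and $\vartheta:=e^{-c\Lambda}H_1$, with $c>0$ small. By (17) and the formulas for $m^\flat,u^\flat$, we have $\|\tilde m\|+\|\tilde u\|\le C\vartheta$ on $[t_2-2\delta,t_2)$.

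Duhamel's formula and the bound $\|A^{1/2}e^{-sA}\|\le s^{-1/2}$ then give

$$
\|A^{1/2}\tilde m\|+\|A^{1/2}\tilde u\|\le C\vartheta\quad\text{on }[t_2-\delta,t_2).
$$

Recall that $\|A^{1/2}\tilde g\|^2=D\|\nabla g\|^2$, and note that $|\nabla((1-m)u)|\le|\nabla m|+|\nabla u|$. The mean-free part of $(1-m)u$ thus obeys the same bound. A second use of Duhamel's formula gives $\|A\tilde u(t_2^-)\|\le C\vartheta$.

Now $m^\sharp(t_2^+)=\tilde m(t_2)$, and $u^\sharp(t_2^+)$ is the mean-free part of $(1-\kappa_2)\tilde u(t_2^-)$. Using $U\ge2/9$, we deduce that

$$
R(t_2^+)\le C\Lambda^{-2}H_1^2,\qquad|\langle\kappa_2,\tilde u(t_2^-)\rangle|\le\|A^{-1}\tilde\kappa_2\|\,\|A\tilde u(t_2^-)\|\le C\Lambda^{-1}H_1H_2 .\tag{18}
$$

*Step 3: The equations for the means.* Put $Q_1:=H_1^2$ and $Q_2:=H_1^2+H_2^2$. In this step, time integrals are over $(t_j,t_{j+1})$. By (17), (18) and the spectral theorem,

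$$
\int\mathcal G\le C\Lambda^{-2}Q_j,\qquad\int\|\tilde m\|^2\le C\Lambda^{-1}Q_j,\qquad\int\|A^{-1/2}u^\flat\|^2\le CH_j^2 .\tag{19}
$$

Let

$$
\sigma(t):=\langle m^\flat,u^\flat\rangle=K\varphi(\varphi-1)\|e^{-sA}g_j\|^2\ge0,\qquad\sigma_j:=\int\sigma .
$$

For $\lambda\ge\Lambda$, the integral $\int se^{-2\lambda s}$ is comparable to $\lambda^{-2}$, and $\int s^2e^{-2\lambda s}\le C\lambda^{-3}$. Expanding in eigenfunctions, we get

$$
cH_j^2\le\sigma_j\le CH_j^2,\qquad\int s\,\sigma\le C\Lambda^{-1}H_j^2 .\tag{20}
$$

We have $\langle\tilde m,\tilde u\rangle=\sigma+\langle m^\sharp,u^\flat\rangle+\langle\tilde m,u^\sharp\rangle$ and $\langle\tilde m,\tilde v\rangle=\|\tilde m\|^2-\langle\tilde m,\tilde u\rangle$. Moreover, $|\langle m^\sharp,u^\flat\rangle|\le\mathcal G^{1/2}\|A^{-1/2}u^\flat\|$. Hence (13) and (19) give

$$
X'=F(X)-\sigma\xi+\mathbf r,\qquad\int|\mathbf r|\le C\Lambda^{-1}Q_j .
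$$

*Step 4: Conclusion.* The flow $\Psi$ is smooth, $X$ stays in the triangle $\{U,V\ge0,\ U+V\le1\}$, and $|X'|\le C$. Therefore

$$
\nabla\Psi_{t_{j+1}-t}(X(t))=\nabla\Psi_{t_{j+1}-t_j}(X(t_j^+))+O(s).
$$

Integrating the derivative of $t\mapsto\Psi_{t_{j+1}-t}(X(t))$ and using (20), we find

$$
X(t_{j+1}^-)=\Psi_{t_{j+1}-t_j}(X(t_j^+))-\sigma_j\nabla\Psi_{t_{j+1}-t_j}(X(t_j^+))\,\xi+O(Q_j/\Lambda).\tag{21}
$$

Since $X(t_1^+)=X^0(t_1^+)$, this gives

$$
X(t_2^-)-X^0(t_2^-)=-\sigma_1L_1\xi+O(Q_1/\Lambda).
$$

By (18), $X(t_2^+)=JX(t_2^-)+O(Q_2/\Lambda)$. We insert this in (21) with $j=2$ and expand around $X^0(t_2^+)$. As $Q_2\le2/\Lambda^2$, the quadratic errors are $O(Q_2/\Lambda)$, and

$$
X(t_3)-X^0(t_3)=-\sigma_1L_2JL_1\xi-\sigma_2L_2\xi+O(Q_2/\Lambda).
$$

By the lower bound in (20), (16) holds when $\Lambda$ is large enough. $\square$

*Proof of Theorem 5.1.* Take $D_0(k):=\max\{D_1(k),k^{-2}\}$. If the assertion is false, there are maximizers, with values $T$, along a sequence with $k\to0$ and $D\ge D_0(k)$. By Lemma 5.3, we can eventually apply Lemma 5.4 with $t_3=T$. Since $(\bar\kappa_1,\bar\kappa_2)\to(\varepsilon/2,\varepsilon/2)$, the two doses cannot both be constant. Hence $\sigma_1+\sigma_2>0$.

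Let us compute the limits of the $L_j$ from (11). For $j=1$, we have $t\to\gamma_0$ and

$$
(U_0,V_0)\to(U_\infty,V_\infty):=\tfrac34(1-\varepsilon/2,\ \varepsilon/2).
$$

By (9), $1-\mathcal M$ is bounded away from zero on $[0,\tau]$, and $\tau$ stays between two positive constants. By dominated convergence, any limit point $\tau_\infty$ of $\tau$ satisfies

$$
\operatorname{logit}(U_\infty e^{\tau_\infty})-\operatorname{logit}U_\infty=\gamma_0,
$$

that is, $U_\infty e^{\tau_\infty}=3/4$. Thus $X^0(t_2^-)\to(3/4,0)$, and the same limits hold for $j=2$.

Differentiating (11) at fixed $t$, we obtain

$$
\delta\tau=-(1-\mathcal M(\tau))\int_0^\tau\frac{e^s\,\delta U_0+e^{-s/k}\,\delta V_0}{(1-\mathcal M(s))^2}\,ds=O(|\delta U_0|+k|\delta V_0|),
$$

$$
\delta U=e^\tau(\delta U_0+U_0\,\delta\tau),\qquad\delta V=e^{-\tau/k}(\delta V_0-V_0\,\delta\tau/k).
$$

It follows that

$$
L_j=\begin{pmatrix}a_j&-kb_j\\o(1)&o(k)\end{pmatrix},
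$$

where

$$
a_j=e^\tau\Big(1-(1-\mathcal M(\tau))\int_0^\tau\frac{U_0e^s\,ds}{(1-\mathcal M(s))^2}\Big)\longrightarrow a_\infty:=\frac{e^{\tau_\infty}}{4(1-U_\infty)}>0,
$$

$$
b_j=e^\tau U_0(1-\mathcal M(\tau))\int_0^\tau\frac{k^{-1}e^{-s/k}\,ds}{(1-\mathcal M(s))^2}\longrightarrow\frac{e^{\tau_\infty}U_\infty}4\int_0^1\frac{dy}{(1-U_\infty-V_\infty y)^2}=4U_\infty a_\infty .
$$

For the last limit, we changed variables $s\mapsto ks$ and used dominated convergence.

Since $U_\infty>5/8$, the number $\beta:=(4U_\infty-1)a_\infty$ is positive. We have

$$
-L_j\xi\to(\beta,0),\qquad-L_2JL_1\xi\to\big((1-\varepsilon/2)a_\infty\beta,\ 0\big).
$$

Adding the two components in (16), we conclude that

$$
\begin{aligned}
M(t_2)-M^0(t_2)&=\sigma_1(\beta+o(1))\ge0,\\
M(T)-M^0(T)&=\sigma_1\big((1-\varepsilon/2)a_\infty\beta+o(1)\big)+\sigma_2(\beta+o(1))>0 .
\end{aligned}
$$

Also, $M^0(t_1)=M(t_1)$ and $M\le3/4$ on $[0,T]$. The homogeneous protocol therefore satisfies the hypotheses of Lemma 5.2. Some admissible control then has $T^+\ge T^->T$, which contradicts optimality. $\square$

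## 6. The first time at which the critical mass is reached.

In the proof of [6, Theorem 4.1], $-T^-$ is identified with $\sup_T(-T+\chi_T)$, where $\chi_T=0$ if $M(T)\ge M_*$ and $\chi_T=+\infty$ otherwise. This supremum is infinite whenever $M(0)<M_*$. The following example shows that the argument cannot be repaired, whether or not (4) holds.

**Theorem 6.1.** *Consider the basic setting with $n=1$ and any $\Omega$, $D$, $\rho$. Let $e_*\in(0,1)$ be the smallest admissible value of $S(d)$, and put $\mu:=e_*/4$. Take*

$$
c_0\equiv\mu/2,\qquad M_*=\mu|\Omega|,\qquad\bar T\ge t_*:=\rho^{-1}(\operatorname{logit}\mu-\operatorname{logit}c_0).
$$

*Assume that, for some $\tau_0>0$,*

$$
e_*e^{\tau_0}+(1-e_*)e^{-\tau_0/k}\le1,\qquad\mu(1-\mu)\,k\,(e^{\tau_0/k}-1)\big(1-(1+\tfrac1k)e^{-\tau_0/k}\big)>1 .\tag{22}
$$

*Then $T^-$ does not attain its supremum in $\mathcal U_{ad}$.*

For any given $e_*$, (22) holds for small $k$, with $\tau_0=\frac12\log(1/e_*)$. For any given $k<1$, it holds for small $e_*$, with $\tau_0=\log(1/(2e_*))$.

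*Proof.* We normalize time and measure as in Section 5, and again write $K=1+1/k$. Let $z$ be the untreated solution, so that $z(t_*)=\mu$. If $t_1\ge t_*$, then $T^-=t_*$. Assume from now on that $t_1<t_*$, and put $\ell:=z(t_1)\in[c_0,\mu)$.

First consider the largest admissible constant dose. In (11), we then have

$$
\mathcal M(s)=\ell e_*e^s+\mathcal V(s),\qquad\mathcal V(s):=\ell(1-e_*)e^{-s/k}.
$$

By convexity and (22), the equation $\mathcal M(\tau)=\mu$ has a unique positive root $\tau=\tau(\ell)>\tau_0$, and $\mathcal M'(\tau)>0$. The pay-off is

$$
\Theta(\ell)=\operatorname{logit}\ell-\operatorname{logit}c_0+\int_0^{\tau(\ell)}\frac{ds}{1-\mathcal M(s)} .
$$

Differentiating, and using $\mathcal M=\mathcal M'+K\mathcal V$, we get

$$
\begin{aligned}
\ell\,\Theta'(\ell)&=\frac1{1-\ell}+\int_0^\tau\frac{\mathcal M\,ds}{(1-\mathcal M)^2}-\frac{\mu}{(1-\mu)\mathcal M'(\tau)}\\
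&=K\int_0^\tau\frac{\mathcal V\,ds}{(1-\mathcal M)^2}-\frac{K\mathcal V(\tau)}{(1-\mu)\mathcal M'(\tau)} .
\end{aligned}
$$

The last integral is at least $k(e^{\tau/k}-1)\mathcal V(\tau)$, and $\mathcal M'(\tau)\ge\mu(1-Ke^{-\tau/k})$. Hence $\Theta'>0$ on $[c_0,\mu)$, by (22).

Next we show that no other dose given at $t_1$ does better. Since $e_*\ell e^\tau\le\mu$, we have $e^\tau\le1/(2\mu)$. At time $\Theta(\ell)$, using $\mu<1/4$,

$$
\frac z{1-z}\le\frac\mu{1-\mu}\,e^{\tau/(1-\mu)}\le\frac{(2\mu)^{-\mu/(1-\mu)}}{2(1-\mu)}\le\frac23\,e^{2/(3e)}<1 .
$$

By Lemma 3.1, every state thus satisfies $m\le1/2$ on $[0,\Theta(\ell)]$. In the variables $m$ and $y:=u-kv$, the system becomes

$$
m_t-D\Delta m=\tfrac1k(1-m)\big(y+(k-1)m\big),\qquad y_t-D\Delta y=m(1-m).
$$

It is cooperative when $m\le1/2$. At $t_1^+$ we have $m=\ell$ and $y=\ell((1+k)S(d_1)-k)$, and the latter is smallest for the largest constant dose. The comparison principle gives $M(\Theta(\ell))\ge\mu$, so $T^-\le\Theta(\ell)$.

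Finally, $t_*\le\Theta(c_0)$ because $m\le z$. Therefore $\sup T^-=\lim_{\ell\uparrow\mu}\Theta(\ell)$, and this value is not attained. $\square$

The following positive statements about $T^-$ remain.

**Proposition 6.2.** *Let the hypotheses of Theorem 4.1 hold.*

1. *With the other data fixed, $\sup T^-=\max T^+$ for all but countably many $M_*\in(0,|\Omega|)$.*

2. *Put $\theta:=k/(k+2)$ and $s:=\rho^{-1}\log(1/\theta)$. If*
$$
e^{\rho\bar T}\int_\Omega c_0\,dx<\theta M_*,\qquad2\|p_s\|_{L^\infty}M_*\le\theta,
$$
*then $T^-=T^+$ on $\mathcal U_{ad}$. In particular, $T^-$ attains its maximum.*

*Proof.* Let $W(M_*)$ be the maximum of $T^+$. The function $W$ is non-decreasing, and $W(M')\le\sup T^-\le W(M_*)$ for all $M'\in(0,M_*)$. The first claim thus holds at every continuity point of $W$.

For the second, let $t=T^-(w)$. Since $M'\le\rho M$, we have $M<\theta M_*$ on $[0,\bar T]$ and $t>\bar T+s$. Then

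$$
m(t)\le e^{\rho s}P_sm(t-s)\le\tfrac12,\qquad V(t)\le M(t_n)<\theta M_* .
$$

Consequently,

$$
M'(t)\ge\rho\Big(\frac{U(t)}2-\frac{V(t)}k\Big)>\rho M_*\Big(\frac{1-\theta}2-\frac\theta k\Big)=0 .
$$

Hence $T^+(w)=t$, and Theorem 4.1 applies. $\square$

## 7. Further comments.

The compactness in Theorem 4.1 does not depend on the pay-off. Under (4), it gives a maximizer for any functional of the mass curve that is upper semicontinuous for locally uniform convergence.

Theorem 5.1 shows that (4) is necessary for existence *for all data*. It does not say that every problem violating (4) is unsolvable, and its parameters are not meant to be clinical ones. The following questions are not settled here:

- Whether (4) can be dropped for tumors of low density. The sign of $\beta$ in Section 5 depends on the density being high.
- Optimality conditions for (5). The state constraint $M\le M_*$ can be active before the final time and would have to be taken into account.
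- Uniqueness and regularity of the optimal doses.

## REFERENCES

[1] G. Barles and B. Perthame, Exit time problems in optimal control and vanishing viscosity method, *SIAM J. Control Optim.*, 26 (1988), 1133–1148.

[2] T. Bortfeld, J. Ramakrishnan, J. N. Tsitsiklis and J. Unkelbach, Optimization of radiation therapy fractionation schedules in the presence of tumor repopulation, *INFORMS J. Comput.*, 27 (2015), 788–803.

[3] M. Chugunova, H. Ji, R. Taranets and N. Vasylyeva, Analysis of a radiotherapy model for brain tumors, arXiv:2409.17903.

[4] E. Conway, D. Hoff and J. Smoller, Large time behavior of solutions of systems of nonlinear reaction-diffusion equations, *SIAM J. Appl. Math.*, 35 (1978), 1–16.

[5] L. A. Fernández and L. Fernández, Analytical solution to the radiotherapy fractionation problem including dose bound constraints, arXiv:2102.08237.

[6] E. Fernández-Cara, J. Límaco and L. Prouvée, Optimal control of a two-equation model of radiotherapy, *Math. Control Relat. Fields*, 8 (2018), 117–133.

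[7] E. Fernández-Cara and L. Prouvée, Optimal control of mathematical models for the radiotherapy of gliomas: the scalar case, *Comput. Appl. Math.*, doi:10.1007/s40314-016-0366-0.

[8] T. Galochkina, A. Bratus and V. M. Pérez-García, Optimal radiation fractionation for low-grade gliomas: insights from a mathematical model, *Math. Biosci.*, 267 (2015), 1–9.

[9] M. Garavello and E. Rossi, Optimal control problems for a parabolic system inspired by a cancer therapy, *Z. Anal. Anwend.*, 44 (2025), 355–388.

[10] I. Mazari, G. Nadin and Y. Privat, Optimal location of resources maximizing the total population size in logistic models, *J. Math. Pures Appl.*, 134 (2020), 1–35.

[11] I. Mazari, G. Nadin and A. I. Toledo Marrero, Optimisation of the total population size with respect to the initial condition for semilinear parabolic equations: two-scale expansions and symmetrisations, arXiv:2104.01080.

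[12] M. Mizuta et al., A mathematical study to select fractionation regimen based on physical dose distribution and the linear-quadratic model, *Int. J. Radiat. Oncol. Biol. Phys.*, 84 (2012), 829–833.

[13] F. Murat, Contre-exemples pour divers problèmes où le contrôle intervient dans les coefficients, *Ann. Mat. Pura Appl.*, 112 (1977), 49–68.

[14] E. M. Ouhabaz, *Analysis of Heat Equations on Domains*, Princeton University Press, 2005.

[15] V. M. Pérez-García, M. Bogdanska, A. Martínez-González, J. Belmonte-Beitia, P. Schucht and L. A. Pérez-Romasanta, Delay effects in the response of low-grade gliomas to radiotherapy: a mathematical model and its therapeutical implications, *Math. Med. Biol.*, 32 (2015), 307–329.

[16] V. M. Pérez-García and L. A. Pérez-Romasanta, Extreme protraction for low-grade gliomas: theoretical proof of concept of a novel therapeutical strategy, *Math. Med. Biol.*, 33 (2016), 253–271.
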